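\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hohc}{\cH\otimes\cH^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ket}[1]{\| #1\rangle\rangle}
\newcommand{\Bra}[1]{\langle\langle #1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\title[The linearization gap of quantum optimal transport]{The linearization gap of quantum optimal transport: a lower bound for irreducible observables and the exact value for Pauli strings}
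\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49Q22; 81P16. Secondary: 46B07.}
\keywords{quantum optimal transport, linear relaxation, Kantorovich duality}

\begin{document}

\begin{abstract}
Bunth, Pitrik, Titkos, and Virosztek proved Kantorovich duality for a linear relaxation of their quantum optimal transport problem. We study the worst-case ratio of the true optimal cost to the relaxed one. Suppose that the observables act irreducibly on $\C^n$, $n\ge2$, and that the classical cost is symmetric and vanishes exactly on the diagonal. If the cost is a convex function of the displacement, then the ratio exceeds both $1$ and $\sqrt n/10$, however many observables are used. Without convexity it is at least a constant times $\sqrt n/\log n$. For the costs $\|x-y\|_p^p$, $p\ge1$, we give irreducible observables with ratio at most $3\sqrt n+4$, so the order $\sqrt n$ is optimal. For the same costs and the collection of all Pauli strings the ratio is exactly $n^2/2$; in particular, it is $2$ on a quantum bit.
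\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

Kantorovich made the transport problem of Monge tractable by replacing it with a linear program. For continuous costs on compact metric spaces and atomless initial measures, this replacement leaves the optimal value unchanged, and so the dual program gives sharp lower bounds for the original problem. An account of the classical theory can be found in \cite{Villani}.

Optimal transport has a number of non-commutative counterparts. Biane and Voiculescu introduced one in free probability \cite{BV}, and Carlen and Maas initiated a dynamical one \cite{CM}. Golse, Mouhot, and Paul worked with couplings of density operators \cite{GMP}, for which Caglioti, Golse, and Paul established duality \cite{CGP}. Cole, Eckstein, Friedland, and \.Zyczkowski studied couplings with an antisymmetric cost \cite{CEFZ}. In the theory of De Palma and Trevisan \cite{DPT}, transport plans are channels and the cost is generated by finitely many observables. Wirth proved the triangle inequality for the resulting divergence \cite{Wirth}. The unitarily invariant costs of this theory, which include the one generated by all Pauli strings, have been investigated by Bunth, Szab\'o, and Virosztek \cite{BSV} and by Bunth \cite{Bunth}.

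Bunth, Pitrik, Titkos, and Virosztek extended the channel approach to general classical costs \cite{BPTV-p}. In their problem $K$ observables are measured on $K$ copies of one coupling. In \cite{BPTV} they replaced these copies by an arbitrary state with the same one-party marginals, and proved strong Kantorovich duality for this linear relaxation. They also showed that the relaxation is not exact: for the three Pauli matrices and one pair of qubits, the ratio of the two optimal costs is $1+1/\sqrt3\approx1.58$ \cite[Proposition 4]{BPTV}. For additive costs the relaxation optimizes each observable separately, a lower bound used also by T\'oth and Pitrik \cite{TP}. We know of no earlier estimate of its loss beyond the example just mentioned.

We call the supremum of the ratio over all pairs of states the \emph{linearization gap}, and we ask how small it can be made by a good choice of observables and cost. Throughout, costs are symmetric and vanish exactly on the diagonal. Our main result, Theorem \ref{thm:lower}, says that for every irreducible collection of observables on $\C^n$, $n\geq2$, and every cost which is a convex function of the displacement, the gap exceeds $\max\{1,\sqrt n/10\}$. Without convexity we obtain the order $\sqrt n/\log n$. Hence the potentials of \cite{BPTV} cannot certify the original optimal cost up to a dimension-free factor along any sequence of irreducible models of growing dimension. This is a statement about relative error: it is witnessed by the maximally mixed state and its small perturbations.

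For the costs $\|x-y\|_p^p$, $p\ge1$, we prove upper bounds valid for all pairs of states. Suitable rank-one observables have gap at most $3\sqrt n+4$ (Theorem \ref{thm:design}), so the lower bound has the right order. The gap of the Pauli strings is exactly $n^2/2$ (Theorem \ref{thm:pauli}); thus the best constant in the setting of the example of \cite{BPTV} is $2$. We do not determine the best constant in front of $\sqrt n$, or whether the logarithm is needed for non-convex costs.

The order $\sqrt n$ is familiar from state discrimination. Any fixed measurement loses a factor of this order against the trace norm, and $4$-designs lose no more; see Ambainis and Emerson \cite{AE} and Matthews, Wehner, and Winter \cite{MWW}. Their moment estimate enters our upper bound. Our lower bound compares two norms as well, but the trace norm is replaced by a norm that depends on the observables and need not have any symmetry. We handle it with the change of density of Lewis \cite{Lewis} and the barrier method of Batson, Spielman, and Srivastava \cite{BSS}.

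\subsection{Basic notions, notation}

Let $\cH=\C^n$. We write $\cB(\cH)$ for the operators, $\cS(\cH)$ for the states, and $\cV$ for the real vector space of traceless self-adjoint operators on $\cH$. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace norm and the Hilbert--Schmidt norm. An operator $V$ is identified with a vector $\Ket{V}\in\hohc$ in the canonical way, so that $(B\otimes A^T)\Ket{V}=\Ket{BVA}$ and the marginals of $\Ket{V}\Bra{V}$ are $VV^*$ and $(V^*V)^T$. As in \cite{DPT}, the couplings of $\rho,\omega\in\cS(\cH)$ form the set
\[
\cC(\rho,\omega)=\{\Pi\in\cS(\hohc)\mid \tr_{\cH^*}\Pi=\omega,\ \tr_{\cH}\Pi=\rho^T\}.
\]
For self-adjoint $Y$ let $\ad_Y=Y\otimes I^T-I\otimes Y^T$; this is the map $V\mapsto[Y,V]$. Then
\begin{equation}\label{eq:ad}
\tr[\Pi\ad_Y]=\tr[Y(\omega-\rho)]\qquad(\Pi\in\cC(\rho,\omega)).
\end{equation}
If $P$ is a projection, then $\ad_P^2=P\otimes(I-P)^T+(I-P)\otimes P^T$ is a projection too, and $\pm\ad_P\le\ad_P^2$.

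Let $\cA=\{A_1,\dots,A_K\}$ be a collection of observables, and let $E_k(x)$ be the spectral projection of $A_k$ for the eigenvalue $x$. We say that $\cA$ is \emph{irreducible} if only scalars commute with all its members. A cost $c\colon\R^K\times\R^K\to[0,\infty)$ is \emph{admissible} if $c(x,y)=c(y,x)$, and $c(x,y)=0$ holds precisely when $x=y$. It is \emph{convex} if $c(x,y)=\varphi(y-x)$ with a convex function $\varphi$. The $p$th power of any norm of $x-y$, $p\ge1$, is admissible and convex. We put $c_p(x,y)=\sum_k|x_k-y_k|^p$. The cost operator of \cite{BPTV-p} is
\[
C_c^{(\cA)}=\sum_{x,y}c(x,y)\bigotimes_{k=1}^K\big(E_k(y_k)\otimes E_k(x_k)^T\big),
\]
where $x_k$ and $y_k$ run over the spectrum of $A_k$.

\section{A lower bound on the linearization gap}\label{sec:lower}

This section is devoted to the comparison of the following two problems, taken from \cite{BPTV-p} and \cite{BPTV}, respectively.

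\begin{problem}\label{prob:true}
Find the minimum $T(\rho,\omega)$ of $\tr[\Pi^{\otimes K}C_c^{(\cA)}]$ over $\Pi\in\cC(\rho,\omega)$.
\end{problem}

\begin{problem}\label{prob:lin}
Find the minimum $L(\rho,\omega)$ of $\tr[\Gamma C_c^{(\cA)}]$ over the states $\Gamma$ on $(\hohc)^{\otimes K}$ whose marginal is $\omega$ on every factor $\cH$ and $\rho^T$ on every factor $\cH^*$.
\end{problem}

Clearly $L\le T$, and by \cite[Theorem 1]{BPTV}, $L$ is the value of the Kantorovich dual problem proposed there. The linearization gap is
\[
\kappa(\cA,c)=\inf\{\kappa\ge1\mid T(\rho,\omega)\le\kappa L(\rho,\omega)\text{ for all }\rho,\omega\in\cS(\cH)\},\qquad\inf\emptyset=\infty.
\]

We begin by expanding both problems at the maximally mixed state. Let $c$ be admissible and let $\mu_k(x)=\tr[E_k(x)]/n$. For eigenvalues $x,y$ of $A_k$ define
\[
f_k(x,y)=\sum_{(z_l)_{l\ne k}}c(z^{x},z^{y})\prod_{l\ne k}\mu_l(z_l),\qquad
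C_k=\sum_{x,y}f_k(x,y)\,E_k(y)\otimes E_k(x)^T,
\]
where $z^x$ has $k$th coordinate $x$ and other coordinates $z_l$. The function $f_k$ is symmetric and vanishes exactly on the diagonal. For $H\in\cV$ consider the classical minimum cost flow
\[
W_k(H)=\min\Big\{\sum_{x,y}f_k(x,y)\nu(x,y)\ \Big|\ \nu\ge0,\ \sum_x\big(\nu(x,y)-\nu(y,x)\big)=\tr[E_k(y)H]\text{ for all }y\Big\}.
\]

\begin{proposition}\label{prop:first}
Let $c$ be admissible, $H\in\cV$, $\rho=I/n$, and $\omega_\eps=\rho+\eps H$. Let $Y$ be self-adjoint with $\ad_Y\le\sum_kC_k$. Then, as $\eps\downarrow0$,
\[
L(\rho,\omega_\eps)\le\eps\sum_kW_k(H)+O(\eps^2)\qquad\text{and}\qquad T(\rho,\omega_\eps)\ge\eps\tr[YH]-O(\eps^2).
\]
\end{proposition}

\begin{proof}
Let $\Pi_1,\dots,\Pi_K\in\cC(\rho,\omega_\eps)$. Put $q_k(x,y)=\tr[\Pi_k(E_k(y)\otimes E_k(x)^T)]$, and let $\theta=\max_k\sum_{x\ne y}q_k(x,y)$ be the largest probability of a mismatch. Under $q_1\otimes\dots\otimes q_K$, outcomes without a mismatch cost nothing, and outcomes with at least two mismatches have probability $O(\theta^2)$. Since $|q_l(z,z)-\mu_l(z)|\le\theta$, summing over the outcomes with exactly one mismatch gives
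\begin{equation}\label{eq:expansion}
\tr\big[(\Pi_1\otimes\dots\otimes\Pi_K)C_c^{(\cA)}\big]=\sum_k\tr[\Pi_kC_k]+O(\theta^2),
\end{equation}
with a constant depending only on $\cA$ and $c$. The left-hand side is also at least $c_0\theta$ for some $c_0=c_0(\cA,c)>0$, because $c$ is positive off the diagonal.

Take all $\Pi_k$ equal to a minimizer of Problem \ref{prob:true}. If $T(\rho,\omega_\eps)<\eps\tr[YH]$, then $\theta=O(\eps)$, and the lower bound on $T$ follows from \eqref{eq:expansion} and \eqref{eq:ad}. Otherwise it is trivial.

For the upper bound on $L$, fix $k$ and an optimal flow $\nu$ for $W_k(H)$. Set
\[
\widehat E(y)=\frac{E_k(y)}{\tr E_k(y)},\qquad H_0=\sum_yE_k(y)HE_k(y),\qquad G_y=E_k(y)HE_k(y)-\tr[E_k(y)H]\,\widehat E(y).
\]
Each $G_y$ is traceless and supported under $E_k(y)$; let $G_y^\pm$ be its positive and negative parts. The positive operator
\[
\Lambda=\sum_{x,y}\nu(x,y)\,\widehat E(y)\otimes\widehat E(x)^T+\sum_{y:\,G_y\ne0}\frac{G_y^+\otimes(G_y^-)^T}{\tr G_y^+}
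\]
has marginals $R+H_0$ and $R^T$ for some $R\ge0$, and $\tr[\Lambda C_k]=W_k(H)$. For small $\eps$ we may define $V=(\rho+\eps(H-H_0-R))^{1/2}=I/\sqrt n+O(\eps)$. Then $\Ket{V}\Bra{V}+\eps\Lambda$ has marginals $\omega_\eps$ and $(\rho+\eps(H-H_0))^T$. Pinching it with the projections $I\otimes E_k(x)^T$ produces a coupling $\Pi_k\in\cC(\rho,\omega_\eps)$ and does not affect the law $q_k$. As $\|E_k(y)VE_k(x)\|_2^2=O(\eps^2)$ for $x\ne y$, these couplings satisfy $\theta=O(\eps)$ and $\tr[\Pi_kC_k]=\eps W_k(H)+O(\eps^2)$. Their tensor product is feasible for Problem \ref{prob:lin}, and \eqref{eq:expansion} finishes the proof.
\end{proof}

Next we pass from observables to projections. For projections $P_1,\dots,P_m\notin\{0,I\}$, weights $w_1,\dots,w_m>0$, and $H\in\cV$, let
\begin{equation}\label{eq:norms}
\ell(H)=\sum_iw_i\,|\tr[P_iH]|,\qquad
N(H)=\sup\Big\{\tr[YH]\ \Big|\ Y=Y^*,\ \ad_Y\le\sum_iw_i\ad_{P_i}^2\Big\}.
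\end{equation}
The kernel of $\sum_iw_i\ad_{P_i}^2$ is the commutant of the $P_i$, and every $\ad_Y$ annihilates $I$. Hence, if the $P_i$ form an irreducible collection, a sufficiently small multiple of any self-adjoint $Y$ satisfies the constraint in \eqref{eq:norms}. In that case $N(H)>0$ for all $H\ne0$.

For non-convex costs we use tree metrics, as Charikar did for the classical transport distance \cite{Charikar}. By a theorem of Fakcharoenphol, Rao, and Talwar \cite{FRT}, there is an absolute constant $b$ with the following property. For every metric $d$ on at most $n$ points, $n\ge2$, there is a random weighted tree containing these points whose path metric $d'$ satisfies $d'\ge d$ and $\E d'\le(b\log n)\,d$.

\begin{proposition}\label{prop:cuts}
Let $n\ge2$, let $\cA$ be irreducible, let $c$ be admissible, and suppose that $\kappa(\cA,c)<\infty$. Put $\alpha=1$ if $c$ is convex, and $\alpha=b\log n$ in general. There are weights $w_i$ and spectral projections $P_i$ of members of $\cA$ such that $\ell$ is a norm on $\cV$ and
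$N\le\alpha\,\kappa(\cA,c)\,\ell$.
\end{proposition}

\begin{proof}
Consider a weighted tree whose vertices include the eigenvalues of $A_k$. For an edge $e$ of weight $w_e$, let $P_e$ be the sum of the $E_k(x)$ over the eigenvalues on one side of $e$. If $d'$ is the path metric, then
\[
\sum_ew_e\ad_{P_e}^2=\sum_{x,y}d'(x,y)\,E_k(y)\otimes E_k(x)^T.
\]
Moreover, the flow problem defining $W_k(H)$, with $d'$ in place of $f_k$, has the value $\sum_ew_e|\tr[P_eH]|$.

If $c$ is convex, then $f_k(x,y)=g_k(|x-y|)$ with $g_k$ convex and $g_k(0)=0$. Take the path through the eigenvalues $x_1<x_2<\cdots$ with weights $g_k(x_{j+1}-x_j)$. Superadditivity of $g_k$ gives $d'\le f_k$, and the flow along this path shows that $W_k(H)\le\sum_ew_e|\tr[P_eH]|$.

In general, let $d\le f_k$ be the shortest path metric of $f_k$. Replacing $f_k$ by $d$ leaves $W_k$ unchanged, since flows can be rerouted. Take the random tree of \cite{FRT} for $d$, and assign to each spectral projection the expected total weight of the edges inducing it.

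In both cases, collecting the projections for all $k$ and discarding trivial terms, we get
\[
\sum_kW_k\le\ell\qquad\text{and}\qquad\sum_iw_i\ad_{P_i}^2\le\alpha\sum_kC_k.
\]
If $Y$ satisfies the constraint in \eqref{eq:norms}, Proposition \ref{prop:first} applies to $Y/\alpha$ and yields $\tr[YH]\le\alpha\kappa(\cA,c)\ell(H)$. Finally, the chosen projections separate the eigenvalues of every $A_k$, so they form an irreducible collection. Thus $N(H)>0$, and therefore $\ell(H)>0$, whenever $H\ne0$.
\end{proof}

The potentials $Y=\sum_i\pm w_iP_i$ show that $N\ge\ell$. We will obtain better potentials by concentrating the weight on only $2(n-1)$ projections, far fewer than the dimension $n^2-1$ of $\cV$. The next lemma makes this possible. It is an application of the upper barrier argument of \cite{BSS}, which we run on a random subspace.

\begin{lemma}\label{lem:select}
Let $n\ge2$, $r=2(n-1)$, and $B_1,\dots,B_m\in\cB(\C^n)$, and let $\lambda_1,\dots,\lambda_m>0$ have sum $1$. There are $t_1,\dots,t_m\ge0$ such that
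\[
\sum_it_i\|[B_i,V]\|_2^2\le\sum_i\|[B_i,V]\|_2^2\quad\text{for all }V\in\cB(\C^n),\qquad\text{and}\qquad
\Big(\sum_it_i^2\lambda_i^2\Big)^{1/2}\ge\frac{\pi^2}{64\sqrt r}.
\]
\end{lemma}

\begin{proof}
Let $\xi,\zeta\in\C^n$ be independent standard complex Gaussian vectors, and put $F_i(V)=\zeta^*[B_i,V]\xi$. If $Z$ has singular values $z_j$, then concavity of the square root gives
\[
\E|\zeta^*Z\xi|=\frac{\sqrt\pi}{2}\,\E\Big(\sum_jz_j^2|\xi_j|^2\Big)^{1/2}\ge\frac\pi4\|Z\|_2.
\]
Consequently,
\begin{equation}\label{eq:khintchine}
\E|F_i(V)|\ge\frac\pi4\|[B_i,V]\|_2,\qquad\E|F_i(V)|^2=\|[B_i,V]\|_2^2.
\end{equation}
For fixed nonzero $\xi,\zeta$, the vector $F(V)=(F_i(V))_i\in\C^m$ is a linear function of the pair $(V\xi,\zeta^*V)$. These pairs obey the relation $\zeta^*(V\xi)=(\zeta^*V)\xi$, and the nonzero pair belonging to $V=I$ is mapped to $0$. Hence the random subspace $\cF=\{F(V)\mid V\in\cB(\C^n)\}$ has dimension at most $r$. Let $v_i$ be the orthogonal projection of the $i$th basis vector of $\C^m$ onto $\cF$. Then $\sum_iv_iv_i^*=I_\cF$ and $v_i^*F(V)=F_i(V)$.

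We construct deterministic indices $i_1,\dots,i_r$ and random variables $U_1,\dots,U_r\ge0$ with $\E U_j\le2\lambda_{i_j}$, such that the operators $M_j=\sum_{l\le j}v_{i_l}v_{i_l}^*/U_l$ on $\cF$ almost surely satisfy
\begin{equation}\label{eq:barrier}
M_j<(r+j)I_\cF,\qquad\tr\big((r+j)I_\cF-M_j\big)^{-1}\le1.
\end{equation}
Here $U_l$ will vanish only where $v_{i_l}$ does, and such terms are read as $0$. For $j=0$, \eqref{eq:barrier} holds because $\dim\cF\le r$. Given $M_j$, define
\[
R=\big((r+j+1)I_\cF-M_j\big)^{-1},\qquad g=\tr\big((r+j)I_\cF-M_j\big)^{-1}-\tr R,\qquad U(v)=v^*Rv+\frac{v^*R^2v}{g},
\]
with $U=0$ if $\cF=\{0\}$. Comparing eigenvalues gives $g\ge\tr R^2$ and $\tr R\le1$, so $\sum_iU(v_i)\le2$. Thus some index $i_{j+1}$ satisfies $\E U(v_{i_{j+1}})\le2\lambda_{i_{j+1}}$. Put $v=v_{i_{j+1}}$ and $U_{j+1}=U(v)$. If $v=0$, then \eqref{eq:barrier} for $j+1$ is clear. If $v\ne0$, then $U(v)>v^*Rv$ gives the first inequality, and the Sherman--Morrison formula gives the second:
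\[
\tr\big((r+j+1)I_\cF-M_{j+1}\big)^{-1}=\tr R+\frac{v^*R^2v}{U(v)-v^*Rv}=\tr R+g\le1.
\]

Evaluating $M_r\le2rI_\cF$ at $F(V)$ yields $\sum_j|F_{i_j}(V)|^2/U_j\le2r\sum_i|F_i(V)|^2$. By the Cauchy--Schwarz inequality and \eqref{eq:khintchine},
\[
\E\frac{|F_{i_j}(V)|^2}{U_j}\ge\frac{(\E|F_{i_j}(V)|)^2}{2\lambda_{i_j}}\ge\frac{\pi^2}{32\lambda_{i_j}}\|[B_{i_j},V]\|_2^2.
\]
So the first assertion holds with $t_i=\pi^2r_i/(64r\lambda_i)$, where $r_i=\#\{j\mid i_j=i\}$. The second follows from $\sum_ir_i^2\ge\sum_ir_i=r$.
\end{proof}

\begin{proposition}\label{prop:norms}
Let $n\ge2$, and let weighted projections be given for which $\ell$ is a norm on $\cV$. Then $\beta=\sup_{H\ne0}N(H)/\ell(H)$ satisfies
\[
\beta\ge\frac{\pi^2}{64}\sqrt{\frac{n+1}2}\qquad\text{and}\qquad\beta>1.
\]
If $n=2$, then $\beta\ge4/3$.
\end{proposition}

\begin{proof}
Let $d=n^2-1$. The functionals $H\mapsto w_i\tr[P_iH]$ are nonzero and span the dual of $\cV$. Lewis's theorem for subspaces of $\ell_1$ \cite{Lewis} provides an inner product on $\cV$, with norm $|\cdot|$, such that the vectors $a_i\in\cV$ representing these functionals satisfy
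\[
\sum_i\frac{\langle a_i,H\rangle^2}{|a_i|}=|H|^2\qquad(H\in\cV).
\]
Summing over an orthonormal basis gives $\sum_i|a_i|=d$. Hence $\ell(H)\le\sqrt d\,|H|$ by the Cauchy--Schwarz inequality.

Apply Lemma \ref{lem:select} with $B_i=\sqrt{w_i}P_i$ and $\lambda_i=|a_i|/d$. By averaging over signs, there are $\epsilon_i=\pm1$ such that $H=\sum_i\epsilon_it_ia_i$ has $|H|^2\ge\sum_it_i^2|a_i|^2$. The operator $Y=\sum_i\epsilon_it_iw_iP_i$ satisfies
\[
\ad_Y\le\sum_it_iw_i\ad_{P_i}^2\le\sum_iw_i\ad_{P_i}^2\qquad\text{and}\qquad\tr[YH]=|H|^2.
\]
Therefore
\[
\frac{N(H)}{\ell(H)}\ge\frac{|H|}{\sqrt d}\ge\sqrt d\,\Big(\sum_it_i^2\lambda_i^2\Big)^{1/2}\ge\frac{\pi^2}{64}\sqrt{\frac{n^2-1}{2(n-1)}},
\]
which is the first bound.

To see that $\beta>1$, choose a set $S$ of $d-1$ indices with linearly independent $a_i$, and choose $H\ne0$ orthogonal to these $a_i$. Together with $I$, the projections $P_i$, $i\in S$, span a space of dimension $n^2-1$. A reducible $*$-algebra on $\C^n$ has dimension at most $(n-1)^2+1<n^2-1$, so these projections form an irreducible collection. Thus $\ad_{tH}\le\sum_{i\in S}w_i\ad_{P_i}^2$ for some $t>0$. The potential $Y=tH+\sum_{i\notin S}\operatorname{sgn}(\tr[P_iH])\,w_iP_i$ shows that $N(H)\ge t\|H\|_2^2+\ell(H)$.

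Finally, let $n=2$. Write $P_i=\frac12(I+b_i\cdot\vec\sigma)$, where the $b_i\in\R^3$ are unit vectors and $\vec\sigma$ is the vector of Pauli matrices. The matrices $Q=\sum_iw_ib_ib_i^T$ and $G=(\tr Q)I-Q$ are positive definite. In the Pauli basis of the traceless operators, $\sum_iw_i\ad_{P_i}^2$ acts as $G$, and $\ad_{y\cdot\vec\sigma/2}$ acts as $\mathrm i[y]$, where $[y]v=y\times v$. For a unit vector $\theta\in\R^3$ put
\[
y=\sqrt{\det G}\,G^{-1/2}\theta,\qquad H_\theta=(G^{1/2}\theta)\cdot\vec\sigma.
\]
Then $G^{-1/2}[y]G^{-1/2}=[\theta]$ has norm $1$. Hence $Y=y\cdot\vec\sigma/2$ satisfies the constraint in \eqref{eq:norms}, and $N(H_\theta)\ge\sqrt{\det G}$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of the eigenvalues of $Q$. Then $\det G=e_1e_2-e_3\ge\frac89e_1e_2$, whereas the average of $\ell(H_\theta)$ over the unit sphere is
\[
\frac12\sum_iw_i\sqrt{b_i^TGb_i}\le\frac12\sqrt{\tr Q\,\tr[GQ]}=\sqrt{e_1e_2/2}.
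\]
So $N(H_\theta)\ge\frac43\ell(H_\theta)$ for some $\theta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:lower}
Let $\cA$ be an irreducible collection of $K$ observables on $\C^n$, $n\ge2$, and let $c$ be an admissible cost.
\begin{enumerate}
\item If $c$ is convex, then
\[
\kappa(\cA,c)>\max\Big\{1,\frac{\sqrt n}{10}\Big\},
\]
and $\kappa(\cA,c)\ge4/3$ when $n=2$.
\item Whether or not $c$ is convex, $\kappa(\cA,c)\ge\sqrt n/(10\,b\log n)$, where $b$ is an absolute constant.
\item If the spectral projections of the observables do not span $\cB(\C^n)$, in particular if $K\le n$, then $\kappa(\cA,c)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the gap is finite. Propositions \ref{prop:cuts} and \ref{prop:norms} give $\kappa(\cA,c)\ge\beta/\alpha$. Since $\pi^2/(64\sqrt2)>1/10$, this proves (1) and (2). As $\ell$ is a norm, the spectral projections span $\cB(\C^n)$. Their span has dimension at most $1+K(n-1)$, so $K\ge n+1$. This proves (3).
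\end{proof}

\begin{corollary}
Let $\cA$ be any finite collection of observables on a finite-dimensional space, and let $c$ be admissible and convex. If $\cA$ has a minimal invariant subspace of dimension $n_0\ge2$, then $\kappa(\cA,c)>\max\{1,\sqrt{n_0}/10\}$. In particular, if Problems \ref{prob:true} and \ref{prob:lin} have the same value for all pairs of states, then the observables commute.
\end{corollary}

\begin{proof}
If $\rho$ and $\omega$ are supported on an invariant subspace $\cH_0$, then all feasible $\Pi^{\otimes K}$ and $\Gamma$ are supported on $(\cH_0\otimes\cH_0^*)^{\otimes K}$. There the cost operator agrees with that of the restricted observables, so Theorem \ref{thm:lower} applies. If all minimal invariant subspaces are one-dimensional, the observables have a common eigenbasis.
\end{proof}

\section{Examples with optimal order and exact values of the gap}

In this section $c=c_p$ with $p\ge1$, and each observable has two eigenvalues, so that $A_k=w_k^{1/p}P_k$ up to an additive scalar, with a projection $P_k$ and $w_k>0$. We treat two collections:
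\begin{enumerate}
\item rank-one observables coming from a weighted $4$-design;
\item the Pauli strings, when $n$ is a power of $2$.
\end{enumerate}
Let $\Phi=\frac1n\Ket{I}\Bra{I}$. In both cases
\begin{equation}\label{eq:isotropic}
\sum_kw_k\ad_{P_k}^2=\gamma\,(I-\Phi)
\end{equation}
will hold for some $\gamma>0$. For given states $\rho,\omega$ put
\[
J=\min_{\Pi\in\cC(\rho,\omega)}\tr[\Pi(I-\Phi)],\qquad\tau_k=\min_{\Pi\in\cC(\rho,\omega)}\tr[\Pi\ad_{P_k}^2].
\]
Since $c_p$ is a sum over the coordinates, $T=\gamma J$ and $L=\sum_kw_k\tau_k$; see \cite[Section 2]{BPTV}.

We use two lower bounds on $\tau_k$:
\begin{equation}\label{eq:single}
\tau_k\ge|\tr[P_k(\omega-\rho)]|,\qquad\tau_k\ge S_k:=\tfrac12\big(\|[P_k,\sqrt\rho]\|_2^2+\|[P_k,\sqrt\omega]\|_2^2\big).
\end{equation}
The first follows from \eqref{eq:ad}. The second is the theorem of De Palma and Trevisan that the quadratic transport cost is at least the mean of the costs of the two canonical purifications \cite[Theorem 1 and Corollary 1]{DPT}. Set
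\[
\delta=\tfrac12\|\omega-\rho\|_1,\qquad s_\rho=1-\tfrac1n(\tr\sqrt\rho)^2,\qquad s=\tfrac12(s_\rho+s_\omega).
\]
From \eqref{eq:isotropic} and $\ad_{P_k}^2\le I-\Phi$ we get
\begin{equation}\label{eq:S}
\sum_kw_kS_k=\gamma s,\qquad S_k\le s.
\end{equation}
Upper bounds on $J$ will come from Kantorovich duality \cite[Corollary 2]{BPTV}. After an affine change of the potentials it reads
\begin{equation}\label{eq:dual}
J=\sup\big\{1-\tr[A\rho]-\tr[B\omega]\ \big|\ A=A^*,\ B=B^*,\ B\otimes I^T+I\otimes A^T\ge\Phi\big\}.
\end{equation}

\subsection{The optimal order for rank-one observables}

\begin{proposition}\label{prop:J}
For all states $\rho,\omega$ on $\C^n$ we have $J\le\delta+4s$.
\end{proposition}

\begin{proof}
Let $A,B$ be feasible in \eqref{eq:dual}. The sum of their smallest eigenvalues is nonnegative. After moving a scalar from one to the other and adding an arbitrarily small scalar to both, we may assume $A,B>0$. Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$, and let $q_{ij}=|\langle u_i,v_j\rangle|^2/n$. The constraint implies
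\[
\sum_{i,j}\frac{q_{ij}}{a_i+b_j}=\frac1n\Bra{I}\,(B\otimes I^T+I\otimes A^T)^{-1}\,\Ket{I}\le1.
\]
Define $Z=\min\{A,1\}$ by functional calculus, and put $M_1=A+I-Z$ and $M_2=B+Z$. Integrating the Golden--Thompson inequality $\tr e^{-t(B+Z)}\le\tr[e^{-tB}e^{-tZ}]$ over $t>0$, we obtain
\[
\frac1n\tr\big[M_1^{-1}+M_2^{-1}\big]\le\sum_{i,j}q_{ij}\Big(\frac1{\max\{a_i,1\}}+\frac1{b_j+\min\{a_i,1\}}\Big)\le\sum_{i,j}q_{ij}\Big(1+\frac1{a_i+b_j}\Big)\le2.
\]
The middle step is a termwise equality if $a_i\le1$. If $a_i>1$, it follows from $\frac{a_i-1}{(1+b_j)(a_i+b_j)}\le\frac{a_i-1}{a_i}$.

For $M>0$, expanding $\|M^{1/2}\sqrt\rho-n^{-1/2}M^{-1/2}\|_2^2\ge0$ gives
\[
\tr[M\rho]+\tfrac1n\tr M^{-1}\ge2\sqrt{1-s_\rho}\ge2-2s_\rho.
\]
Using this for $(M_1,\rho)$ and $(M_2,\omega)$, we find
\[
2-4s\le\tr[M_1\rho]+\tr[M_2\omega]=1+\tr[A\rho]+\tr[B\omega]+\tr[Z(\omega-\rho)].
\]
The last term is at most $\delta$ because $0\le Z\le I$. The claim follows from \eqref{eq:dual}.
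\end{proof}

\begin{theorem}\label{thm:design}
For every $n\ge2$ and $p\ge1$ there is a finite irreducible collection $\cA$ of rank-one observables on $\C^n$ with $\kappa(\cA,c_p)\le3\sqrt n+4$. Consequently,
\[
\frac{\sqrt n}{10}\le\inf\{\kappa(\cA,c_p)\mid\cA\text{ irreducible on }\C^n\}\le3\sqrt n+4.
\]
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem there are finitely many rank-one projections $P_k$ and weights $w_k>0$ with $\sum_kw_kP_k^{\otimes4}=\E P^{\otimes4}$, where $P$ is a uniformly random rank-one projection. Let $A_k=w_k^{1/p}P_k$. The formulas $\E P=I/n$ and $\E[PVP]=(V+(\tr V)I)/(n(n+1))$ give \eqref{eq:isotropic} with $\gamma=2/(n+1)$. In particular, $\cA$ is irreducible.

We recall the moment estimate of \cite{AE,MWW}. With $H=\omega-\rho$ and $X=\tr[PH]$,
\[
\E X^2=\frac{\tr H^2}{n(n+1)},\qquad\E X^4=\frac{3(\tr H^2)^2+6\tr H^4}{n(n+1)(n+2)(n+3)}\le9(\E X^2)^2.
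\]
H\"older's inequality gives $\E|X|\ge\frac13(\E X^2)^{1/2}$. By \eqref{eq:single} and $\|H\|_2\ge2\delta/\sqrt n$,
\[
L\ge\E|X|\ge\frac{2\delta}{3n\sqrt{n+1}}\ge\frac{\gamma\delta}{3\sqrt n}.
\]
Also $L\ge\gamma s$, by \eqref{eq:single} and \eqref{eq:S}. Proposition \ref{prop:J} now yields $T\le\gamma\delta+4\gamma s\le(3\sqrt n+4)L$. The lower bound on the infimum is Theorem \ref{thm:lower}.
\end{proof}

\subsection{The exact gap for quantum bits and Pauli strings}

Let $n\ge2$ be a power of $2$, and let $\cA_n$ consist of the $n^2-1$ tensor products of $I,\sigma_1,\sigma_2,\sigma_3$ other than the identity. Then $A_k=2P_k-I$, $w_k=2^p$, and $\ad_{P_k}^2=\frac12(I-A_k\otimes A_k^T)$. The identity $V+\sum_kA_kVA_k=n(\tr V)I$ gives \eqref{eq:isotropic} with $\gamma=2^pn^2/2$, so
\begin{equation}\label{eq:pauli}
T=2^p\,\frac{n^2}2\,J,\qquad L=2^p\sum_k\tau_k.
\end{equation}
We will show that $J\le\sum_k\tau_k$. Proposition \ref{prop:J} suffices for this when $n\ge4$, but a single qubit needs a finer argument. We reduce $J$ to the formula of \cite{BPTV} for commuting states. Related analyses of the dual problem on qubits, for the antisymmetric cost, appear in \cite{CEFZ,BEZ}.

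\begin{proposition}\label{prop:qubit}
For $\cA_2=\{\sigma_1,\sigma_2,\sigma_3\}$ and all $\rho,\omega\in\cS(\C^2)$ we have $J\le\tau_1+\tau_2+\tau_3$.
\end{proposition}

\begin{proof}
Let $u,v$ be the Bloch vectors of $\rho,\omega$, and let $|\cdot|$ denote the Euclidean norm. As functions of $(\rho,\omega)$, the $\tau_k$ are convex and $J$ is lower semicontinuous. Approaching a given pair along a segment, we may therefore assume that $|u|,|v|<1$ and $|u|\ne|v|$. Put
\[
m=\tfrac12(u+v),\qquad h=\tfrac12(v-u),\qquad r=\max\{|u|,|v|\},\qquad\Delta=\sqrt{1-r^2}.
\]

\emph{An upper bound on $J$.} The coupling $\omega\otimes\rho^T$ is positive definite, so by Slater's condition the supremum in \eqref{eq:dual} is attained at some $A,B$. Let $M=B\otimes I^T+I\otimes A^T$. The range of an optimal coupling lies in $\ker(M-\Phi)$. It has dimension at least $2$, since the marginals of a pure state are isospectral. Hence it contains a nonzero vector orthogonal to $\Ket{I}$, and $M$ annihilates this vector.

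Thus the smallest eigenvalue of $M$ is $0$. If $\phi$ and $\psi$ are lowest eigenvectors of $A$ and $B$, then $M\Ket{\psi\phi^*}=0$, and $M\ge\Phi$ forces $\phi\perp\psi$. So $A$ and $B$ are both diagonal in the basis $\phi,\psi$. Pinching $\rho$ and $\omega$ in this basis preserves the value of $(A,B)$ in \eqref{eq:dual}, and therefore cannot decrease $J$.

Let $e$ be the unit Bloch vector of $\phi$, and set $\eta=|e\cdot h|$ and $\mu=|e\cdot m|$. Then $\eta+\mu\le r$. For commuting qubits with Bloch coordinates $z_-\le z_+$ on their common axis, \cite[Proposition 5]{BPTV} states that $2J=1+\frac12(z_+-z_-)-\sqrt{(1+z_-)(1-z_+)}$. Applying this to the pinched states gives
\[
J\le j:=\tfrac12\Big(1+\eta-\sqrt{(1-\eta)^2-\mu^2}\Big).
\]
We note that
\begin{equation}\label{eq:j1}
(j-\eta)(1-j)=\frac{\mu^2}4,\qquad1-j\ge\frac{1-\eta}2,
\end{equation}
and that
\begin{equation}\label{eq:j2}
j-\eta=\tfrac14\big(\sqrt{1-\eta+\mu}-\sqrt{1-\eta-\mu}\big)^2\le\tfrac14\big(\sqrt{1+r}-\sqrt{1-r}\big)^2=\frac{1-\Delta}2.
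\end{equation}

\emph{A lower bound on $\tau_k$.} Let $\Pi$ be optimal for $\tau_k$, and put $q_{ab}=\tr[\Pi(E_k(b)\otimes E_k(a)^T)]$ for $a,b=\pm1$. Let $x=2\sqrt{q_{++}q_{--}}$ and $y=2\sqrt{q_{+-}q_{-+}}$. We have $\tau_k=q_{+-}+q_{-+}$, $h_k=q_{-+}-q_{+-}$, and $m_k=q_{++}-q_{--}$. Hence
\[
y^2+h_k^2=\tau_k^2,\qquad x^2-y^2=1-2\tau_k-u_kv_k.
\]
Since $\Pi\ge0$, the off-diagonal entry of $\omega$ in the eigenbasis of $\sigma_k$ has modulus at most $\sqrt{q_{++}q_{+-}}+\sqrt{q_{-+}q_{--}}$. This gives $1-|v|^2=4\det\omega\ge(x-y)^2$. The same holds for $\rho$, so $x\le y+\Delta$. Squaring, we arrive at
\begin{equation}\label{eq:tau}
\tau_k+\Delta y\ge\tfrac12(r^2-u_kv_k).
\end{equation}

\emph{The case $j\ge2\eta$.} Use $y\le\tau_k$ in \eqref{eq:tau} and sum over $k$. This gives $(1+\Delta)\sum_k\tau_k\ge\frac12(3r^2-u\cdot v)\ge r^2$. By \eqref{eq:j2},
\[
\sum_k\tau_k\ge1-\Delta\ge2(j-\eta)\ge j.
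\]

\emph{The case $j<2\eta$.} For $0\le t\le1$, the Cauchy--Schwarz inequality gives $t|h_k|+\frac{1-t^2}2y\le\frac{1+t^2}2\tau_k$. Together with \eqref{eq:tau} and $u_kv_k\le m_k^2$, this implies
\[
\tau_k\ge t|h_k|+\frac{1-t^2}2(\tau_k+y)\ge t|h_k|+\frac{1-t^2}4(r^2-m_k^2).
\]
Take $t=|e_k|$ and sum over $k$ to get
\[
\sum_k\tau_k\ge\eta+\frac14\Big(2r^2-|m|^2+\sum_ke_k^2m_k^2\Big).
\]
Here $\sum_ke_k^2m_k^2\ge\mu^2/3$. Moreover, $2r^2-|m|^2=|m|^2+2|h|^2+4|m\cdot h|$ is at least $|m\pm\sqrt2h|^2$ for both signs, and hence at least $(\mu+\sqrt2\eta)^2$. Comparing coefficients shows that $(\mu+\sqrt2\eta)^2+\mu^2/3\ge\frac43(\mu+\eta)^2$. Since $(\mu+\eta)(1-\eta)\ge\mu$, we conclude that
\begin{equation}\label{eq:second}
\sum_k\tau_k\ge\eta+\frac{(\mu+\eta)^2}3\ge\eta+\frac{\mu^2}{3(1-\eta)^2}.
\end{equation}
On the other hand,
\[
1-j\ge\max\Big\{1-2\eta,\frac{1-\eta}2\Big\}\ge\frac34(1-\eta)^2,
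\]
where the first term of the maximum is used for $\eta\le1/3$ and the second for $\eta\ge1/3$. By \eqref{eq:j1}, $j=\eta+\mu^2/(4(1-j))$ is therefore at most the right-hand side of \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{thm:pauli}
Let $n\ge2$ be a power of $2$, let $p\ge1$, and let $\cA_n$ be the collection of Pauli strings. Then
\[
\kappa(\cA_n,c_p)=\frac{n^2}2.
\]
In particular, for the three Pauli matrices $L\le T\le2L$ holds for all pairs of qubits, and the constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
By \eqref{eq:pauli}, the upper bound amounts to $J\le\sum_k\tau_k$. For $n=2$ this is Proposition \ref{prop:qubit}. Let $n\ge4$ and $h_k=|\tr[P_k(\omega-\rho)]|$. Orthogonality of the Pauli strings gives $|h|^2=\frac n4\|\omega-\rho\|_2^2\ge\delta^2$. Choose a unit vector $\theta$ with nonnegative entries and $\theta\cdot h=|h|$. By \eqref{eq:single} and \eqref{eq:S},
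\[
\sum_k\tau_k\ge\sum_k\big(\theta_kh_k+(1-\theta_k)S_k\big)\ge\delta+\sum_kS_k-\Big(\sum_kS_k^2\Big)^{1/2}\ge\delta+\Big(\frac{n^2}2-\frac n{\sqrt2}\Big)s.
\]
The coefficient of $s$ exceeds $4$, so Proposition \ref{prop:J} gives $J\le\sum_k\tau_k$.

For the lower bound take $\rho=I/n$ and $\omega=\rho+\eps H$ with $H=A_1/n$. Then $J\ge\tau_1\ge\eps/2$. Moreover, $W_k(H)=2^p|\tr[P_kH]|$ equals $2^{p-1}$ for $k=1$ and vanishes otherwise. Proposition \ref{prop:first} gives $L\le2^{p-1}\eps+O(\eps^2)$, while $T\ge2^{p-1}\eps\,n^2/2$ by \eqref{eq:pauli}. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\end{document}
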